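\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,geometry,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
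\newcommand{\pa}{\partial}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\bf The sharp smoothness threshold for the\\ It\^o-Wentzell formula along conditional laws\\ of jump-diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $U$ be a semimartingale random field on the Wasserstein space over $\R^d$, with characteristics bounded in $\cC^{2+\alpha}$. For $\alpha=d/(d+2)$, we construct such a field and a flow $m$ of conditional laws for which $U_t(m_t)$ is not a semimartingale. The characteristics are deterministic, and the state process has a bounded drift and an additive Brownian common noise. Hence the a priori bound on the derivatives of $U$ cannot be removed from the It\^o-Wentzell formula of Talbi and Touzi. The exponent is optimal: for $\alpha>d/(d+2)$, the formula holds without this bound for jump-diffusions with bounded coefficients, the derivatives of $U$ being directional derivatives.
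\end{abstract}

\textbf{MSC2020.} 60H05, 60G17, 60G60, 49N80.

\medskip
\textbf{Keywords.} It\^o-Wentzell formula, Wasserstein space, common noise, loss of derivatives, chaining.

\section{Introduction}

This paper starts from the It\^o-Wentzell formula of Talbi and Touzi \cite[Theorem 3.5]{TT}, which expands $U_t(m_t)$ for a flow $m$ of conditional laws and a random field
\begin{equation}\label{field}
U_t(m)=U_0(m)+\int_0^t\phi_s(m)\,dA_s+\int_0^t\psi_s(m)\,dN_s,\qquad m\in\cP_2(\R^d).
\end{equation}
Their theorem has two smoothness hypotheses. The characteristics $U_0,\phi,\psi$ must have bounded second derivatives \cite[Assumption 3.1]{TT}. In addition, the first two derivatives of $U$ itself must be almost surely bounded on compact sets of measures \cite[(3.1)]{TT}. The second hypothesis concerns a supremum of stochastic integrals over an infinite dimensional set, and is hard to check on the data. We ask how smooth the characteristics must be for it to become unnecessary. For jump-diffusions with bounded coefficients, the answer is that they need strictly more than $2+\kappa$ derivatives, where
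$$\kappa:=\frac{d}{d+2}.$$

It\^o-Wentzell formulas for conditional laws were obtained by dos Reis and Platonov \cite{dRP} for It\^o processes, assuming the regularity of the field, and by Fadle, Talbi and Touzi \cite{FTT} for continuous semimartingales. Jumps are treated in Liu and Zhang \cite{LZ} and in \cite{TT}. For deterministic functions, see Carmona and Delarue \cite{CD} and Guo and Zhang \cite{GZ}.

For fields indexed by $\R^d$ and continuous integrators, Kunita \cite[Chapter 3]{Kunita} shows that $C^{2+\alpha}$ characteristics produce a field of class $C^{2+\alpha'}$ for every $\alpha'<\alpha$, so that any $\alpha>0$ is enough. The criteria of Kr\"atschmer and Urusov \cite{KU} and of Cox and van Winden \cite{CvW} cover metric spaces with polynomial covering numbers, which excludes the Wasserstein space. On a Hilbert space with cylindrical noise, Holl \cite[Proposition 4.2]{Holl} observes that even smooth characteristics need not give a continuous field. We know of no earlier lower bound or sharp exponent on the Wasserstein space.

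Our main result, Theorem \ref{thm:counter}, gives a continuous field with deterministic characteristics in $\cC^{2+\kappa}$ such that $U_t(m_t)$ is not a semimartingale. The reason is that a conditional law can record the past of the common noise. At spatial scale $\eps$ it has room for $n=\eps^{-d}$ Brownian increments. Recording them removes the cancellations in the stochastic integral, which gains a factor $\sqrt n$. Reading one increment from the measure takes a function of frequency $\lambda=\sqrt n/\eps$. As $\sqrt n=\lambda^\kappa$, this amounts to a loss of $\kappa$ derivatives.

Theorem \ref{thm:reg} shows that no more is lost: if the characteristics are bounded in $\cC^{2+\alpha}$, $\alpha\in[0,1]$, then $U$ is of class $C^r$ along bounded displacements for every $r<2+\alpha-\kappa$. The proof combines Dudley's chaining \cite{Dudley} with Maurey's empirical method \cite{Pisier} in its stratified form, see Haber \cite{Haber} and Makovoz \cite{Makovoz}. The resulting entropy exponent $2\kappa$ is the one found by Ball and Pajor \cite{BP} for convex hulls. We apply these ideas to finite differences of nonlinear functions of measures. As in Chassagneux, Szpruch and Tse \cite{CST}, the second functional derivative controls the sampling bias. For $\alpha>\kappa$, this yields the It\^o-Wentzell formula, written with directional derivatives, for jump-diffusions with bounded coefficients (Theorem \ref{thm:IW}).

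Section \ref{sec:counter} contains the counterexample, Section \ref{sec:reg} the regularity theorem, and Section \ref{sec:IW} the formula. Two lemmas are proved in Appendix \ref{sec:app}.

\medskip
\noindent\textbf{Notations.} The space $\cP_2(E)$ consists of the probability measures on $E$ with finite second moment, $\cW_1\le\cW_2$ are the Wasserstein distances, and $\bar m$ is the mean of $m$. The \emph{moment balls} $\{m:\int|x|^2dm\le R\}$ are $\cW_1$-compact. As in \cite{TT}, we write $\{f\}_x^y:=f(y)-f(x)$, and the linear functional derivative is defined by
$$\{u\}_\mu^{\mu'}=\int_0^1\!\!\int\delta_mu\big(\mu+\lambda(\mu'-\mu),x\big)(\mu'-\mu)(dx)\,d\lambda .$$
We abbreviate $Du:=\pa_x\delta_mu$ and $D^2u:=\pa^2_{x\hat x}\delta^2_{mm}u$. The first basis vector of $\R^d$ is $\be$, and $\sgn(0):=1$. The constants $c,C>0$ may change from line to line.

We work on the product of two filtered probability spaces $(\Omega^i,\cF^i,\F^i,\PP^i)$, $i=0,1$, satisfying the usual conditions. The first one carries the common noise. The conditional law of $X_t$ is $m_t(\omega^0):=\PP^1\circ X_t(\omega^0,\cdot)^{-1}$.

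\section{A counterexample}\label{sec:counter}

\begin{definition}\label{def:class}
Let $\alpha\in[0,1]$. A map $u:\cP_2(\R^d)\to\R$ belongs to $\cC^{2+\alpha}$ if:

\noindent{\rm(i)} $\delta_mu$, $Du$, $\pa_xDu$, $\delta^2_{mm}u$, $\pa_x\delta^2_{mm}u$, $\pa_{\hat x}\delta^2_{mm}u$ and $D^2u$ exist and are continuous;

\noindent{\rm(ii)} $u$, $Du$, $\pa_xDu$ and $D^2u$ are bounded;

\noindent{\rm(iii)} $\pa_xDu$ and $D^2u$ are $\alpha$-H\"older in all their arguments, with the distance $\cW_2$ on measures.

\noindent The norm $\|u\|_{2+\alpha}$ is the sum of the bounds in {\rm(ii)} and the H\"older constants in {\rm(iii)}.
\end{definition}

For such a map, $u$ and $Du(\cdot,x)$ are $\cW_1$-Lipschitz. If $\mu^z$ is the law of $\zeta+z\xi$, with $\zeta,\xi$ square integrable, we have the usual chain rules
\begin{equation}\label{chain}
\frac{d}{dz}u(\mu^z)=\E\big[Du(\mu^z,\zeta+z\xi)\cdot\xi\big],\qquad
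\frac{d}{dz}Du(\mu^z,x)=\E\big[D^2u(\mu^z,x,\zeta+z\xi)\,\xi\big].
\end{equation}
Throughout the paper, we set
$$\beta:=2+\alpha-\kappa>1.$$

\begin{theorem}\label{thm:counter}
Let $d\ge1$, $\alpha\in(0,1)$ and $T=3$. Let $W^0$ be a real $\F^0$-Brownian motion, and assume that $\cF^1_0$ carries a uniform random variable. There exist a deterministic family $(\psi_s)_{s\le T}$, bounded in $\cC^{2+\alpha}$, and a bounded predictable process $b$, such that
$$U_t(m):=\int_0^t\psi_s(m)\,dW^0_s\qquad\mbox{and}\qquad X_t:=\int_0^tb_s\,ds+W^0_t\,\be$$
have the following properties.

\noindent{\rm(i)} $U$ has a version which is continuous on $[0,T]\times(\cP_2(\R^d),\cW_1)$. We use this version.

\noindent{\rm(ii)} For some $\cF^0_1$-measurable probability measure $m^*$ on $[-\frac12,\frac12]^d$, the function $z\mapsto U_1(m^**\delta_{z\be})$ is $2\pi$-periodic and, a.s., is not of class $C^r$ for any $r>\beta$.

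\noindent{\rm(iii)} If $\alpha\le\kappa$, then $t\mapsto U_t(m_t)$ is not a semimartingale in $\F^0$, nor in any larger filtration.
\end{theorem}

\begin{remark}
This field satisfies \cite[Assumption 3.1]{TT}, and $X$ satisfies the integrability condition \cite[(2.2)]{TT}. Thus the bound \cite[(3.1)]{TT} cannot be deleted from \cite[Theorem 3.5]{TT}. The example does not contradict that theorem, which assumes this bound. It does disprove the assertion, made after \cite[Assumption 3.1]{TT}, that this assumption alone gives $U$ continuous second derivatives. Indeed, the proof shows that the function in (ii) is not $C^2$ when $\alpha\le\kappa$.
\end{remark}

\begin{proof}[\bf Proof of Theorem \ref{thm:counter}]
\textbf{1.} We first fix the scales. Let $a_j:=a\,j^{-1/(2\kappa)}$ for $j\ge1$. Since $\kappa<1$, we may choose $a>0$ so that $\prod_j(1+a_j^2)\le\frac54$. In particular $a_j\le\frac12$. Starting from $\eps_1:=\frac12$, set
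$$n_j:=\eps_j^{-d},\qquad\lambda_j:=\Big\lceil\frac{\sqrt{n_j}}{a_j\eps_j}\Big\rceil,$$
and let $\eps_{j+1}$ be a power of $\frac12$ with $\eps_{j+1}\le2^{-j-1}/\lambda_j$. As $\lambda_j\ge1/\eps_j$ and $\sqrt{n_j}/\eps_j=(\sqrt{n_j})^{1/\kappa}$, we have
\begin{equation}\label{scales}
\eps_{j+1}\le\tfrac14\eps_j,\qquad\lambda_{j+1}\ge4\lambda_j,\qquad\tfrac12(a_j\lambda_j)^\kappa\le\sqrt{n_j}\le\lambda_j^\kappa .
\end{equation}

Let $\cQ_j$ be the partition of $Q_0:=[-\frac12,\frac12)^d$ into $n_j$ cubes of side $\eps_j$. For $Q\in\cQ_j$ with centre $x_Q$, write $f^Q(x):=f((x-x_Q)/\eps_j)$. Let $\chi_0$ be equal to $1$ on $Q_0\cap\{-\frac14\le x_1<\frac14\}$, to $-1$ on the rest of $Q_0$, and to $0$ outside $Q_0$. Then $\int\chi_0\,dx=0$ and $\int x\chi_0\,dx=0$. Fix a smooth function $\chi$, compactly supported in the interior of $Q_0$, with $\int\chi\,dx=0$ and $\int\chi\chi_0\,dx=1$.

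Since $n_j$ is a power of $2$, there is a Hadamard matrix $H^j=(H^j_{kQ})_{1\le k\le n_j,\,Q\in\cQ_j}$: its entries are $\pm1$, and $O_j:=n_j^{-1/2}H^j$ is orthogonal. With $\theta:=2^{-10}$, define
$$\varphi_{jk}:=\frac{\theta\sqrt{n_j}}{a_j}\sum_{Q\in\cQ_j}H^j_{kQ}\,\chi^Q .$$
The summands have disjoint supports, so that
\begin{equation}\label{phibound}
\|\varphi_{jk}\|_\infty\le C\lambda_j\qquad\mbox{and}\qquad\|\nabla^i\varphi_{jk}\|_\infty\le C\lambda_j^i,\quad i=1,2,3.
\end{equation}

\noindent\textbf{2.} We next define the field. Set $\Theta_f(m):=\int f(x-\bar m)\,m(dx)$, and
$$u_{jk}(m):=\cos(\lambda_j\,\be\cdot\bar m)\,\sin\Theta_{\varphi_{jk}}(m),\qquad
\tau_{jk}(s):=\sqrt2\,\sin(\pi n_js)\,\one_{\{k-1\le n_js<k\}},$$
$$\psi_s(m):=\sum_{j\ge1}\lambda_j^{-2-\alpha}\sum_{k=1}^{n_j}\tau_{jk}(s)\,u_{jk}(m).$$
The map $\Theta_f$ is $\cW_1$-Lipschitz with constant $2\|\nabla f\|_\infty$, and
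\begin{align*}
\delta_m\Theta_f(m,x)&=f(x-\bar m)-x\cdot\Theta_{\nabla f}(m),\\
\delta^2_{mm}\Theta_f(m,x,\hat x)&=-\hat x\cdot\nabla f(x-\bar m)-x\cdot\nabla f(\hat x-\bar m)+x\cdot\Theta_{\nabla^2f}(m)\,\hat x .
\end{align*}
By \eqref{phibound}, all the derivatives of $u_{jk}$ in Definition \ref{def:class} (i) are bounded by $C\lambda_j^2(1+|x|)(1+|\hat x|)$. Moreover, $|Du_{jk}|\le C\lambda_j$, while $\pa_xDu_{jk}$ and $D^2u_{jk}$ are bounded by $C\lambda_j^2$ and are $C\lambda_j^3$-Lipschitz in all their arguments, even for $\cW_1$. For given $s$ and $j$, at most one index $k$ contributes to $\psi_s$. We may therefore differentiate the series term by term. Since $\sum_j\lambda_j^{-\alpha}\min(1,\lambda_jh)\le Ch^\alpha$ by \eqref{scales}, we obtain $\sup_s\|\psi_s\|_{2+\alpha}<\infty$.

As $\int\tau_{jk}^2\,ds=1/n_j$, Doob's inequality gives $\E\sum_k\sup_t|\int_0^t\tau_{jk}\,dW^0|\le2\sqrt{n_j}\le2\lambda_j$. Hence the series
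$$U_t(m)=\sum_{j\ge1}\lambda_j^{-2-\alpha}\sum_{k=1}^{n_j}u_{jk}(m)\int_0^t\tau_{jk}(s)\,dW^0_s$$
converges uniformly in $(t,m)$, a.s. For fixed $(t,m)$, it converges in $L^2$ to the stochastic integral of $\psi(m)$. This proves (i). Note that $U_t=U_1$ for $t\ge1$.

\medskip
\noindent\textbf{3.} We now record the noise in a measure. Let
$$g_{jk}:=\sqrt{n_j}\int_0^1\tau_{jk}(s)\,dW^0_s,\qquad G_j:=O_j^\top g_j .$$
For each $j$, both $g_j$ and $G_j$ are standard Gaussian vectors in $\R^{n_j}$. Consider the Riesz products
$$\rho_0:=\one_{Q_0},\qquad\rho_j:=\rho_{j-1}\Big(1+a_j\sum_{Q\in\cQ_j}\sgn(G_{jQ})\,\chi_0^Q\Big).$$
By \eqref{scales}, $\rho_{j-1}$ is constant on every $Q\in\cQ_j$. It follows by induction that $\rho_j$ is a centred probability density with $\int\rho_j^2=\prod_{i\le j}(1+a_i^2)$. Thus
\begin{equation}\label{L2}
\int\rho_j^2\,dx\le\frac54,\qquad\int_{Q_0}(\rho_j-1)^2\,dx\le\frac14 .
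\end{equation}
All the densities $\rho_i$, $i\ge j$, give the same mass to each cube of $\cQ_{j+1}$. They therefore converge to a centred $\cF^0_1$-measurable probability measure $m^*$, and $\cW_1(m^*,\rho_j\,dx)\le\sqrt d\,\eps_{j+1}$. We claim that, a.s.,
\begin{equation}\label{key}
Z_j:=\frac1{n_j}\sum_{k=1}^{n_j}g_{jk}\,\sin\Big(\int\varphi_{jk}\,dm^*\Big)\in\Big[\frac\theta8,1\Big]\qquad\mbox{for all large }j.
\end{equation}

Write $|v|_p:=(n_j^{-1}\sum_i|v_i|^p)^{1/p}$ for $v\in\R^{n_j}$, and let $y_Q:=\sgn(G_{jQ})\rho_{j-1}(x_Q)$. The choice of $\chi$ gives $\int\chi^Q\rho_j\,dx=a_jy_Q/n_j$, whence $\int\varphi_{jk}\rho_j\,dx=\theta(O_jy)_k$. By \eqref{phibound},
$$\Big|\int\varphi_{jk}\,dm^*-\theta(O_jy)_k\Big|\le C\lambda_j\eps_{j+1}\le C2^{-j}.$$
By \eqref{L2} and the Cauchy-Schwarz inequality, $|O_jy|_2^2=|y|_2^2\le\frac54$ and
$$\frac1{n_j}\,g_j\cdot O_jy=\frac1{n_j}\sum_{Q\in\cQ_j}|G_{jQ}|\,\rho_{j-1}(x_Q)\ge|G_j|_1-\tfrac12|G_j|_2 .$$
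Using $|\sin x-x|\le2|x|^{3/2}$ and H\"older's inequality, we deduce that
$$|g_j|_1\ \ge\ Z_j\ \ge\ \theta\big(|G_j|_1-\tfrac12|G_j|_2\big)-2\theta^{3/2}\big(\tfrac54\big)^{3/4}|g_j|_4-C2^{-j}|g_j|_1 .$$
Since $\sum_j1/n_j<\infty$, Chebyshev's inequality and the Borel-Cantelli lemma show that $|g_j|_p$ and $|G_j|_p$ converge a.s.\ to the $L^p$ norm of a standard Gaussian variable. No independence between the levels $j$ is needed. Now $\sqrt{2/\pi}\in(\frac34,1)$, $2(\frac54)^{3/4}3^{1/4}<4$, and $\frac14\theta-4\theta^{3/2}=\frac18\theta$. This proves \eqref{key}.

\medskip
\noindent\textbf{4.} The maps $\Theta_f$ are invariant under translations, and $m^*$ is centred. Therefore
$$F(z):=U_1(m^**\delta_{z\be})=\sum_{j\ge1}f_j\cos(\lambda_jz),\qquad f_j:=\lambda_j^{-2-\alpha}\sqrt{n_j}\,Z_j .$$
By \eqref{scales} and \eqref{key}, a.s.,
\begin{equation}\label{coeff}
c\,j^{-1/2}\lambda_j^{-\beta}\le f_j\le\lambda_j^{-\beta}\qquad\mbox{for all large }j.
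\end{equation}
The $\lambda_j$ are integers, and the Fourier coefficients of a periodic $C^r$ function are $O(\lambda^{-r})$. This proves (ii). As $\beta>1$, we also see that $F$ is Lipschitz.

\medskip
\noindent\textbf{5.} Using the uniform variable, choose an $\cF^0_1\otimes\cF^1_0$-measurable $Y$, with values in $[-\frac12,\frac12]^d$, whose conditional law is $m^*$. Set $b_t:=Y\one_{(1,2]}(t)$. Then
$$m_t=m^**\delta_{W^0_t\be}\qquad\mbox{and}\qquad U_t(m_t)=F(W^0_t),\qquad t\in[2,3].$$
Assume that $\alpha\le\kappa$. Then $\beta\le2$, and \eqref{coeff} gives $\sum_j\lambda_j^4f_j^2=\infty$, a.s. A deterministic function maps Brownian motion to a semimartingale only if it is a difference of convex functions \cite{CJPS}. Since $F$ is random, we give a direct argument.

For an integer $q\ge1$, let $t_i:=2+i/q$ and
$$\Gamma_q(z):=-\sum_jf_j\big(1-e^{-\lambda_j^2/(2q)}\big)\cos(\lambda_jz).$$
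As $F$ is $\cF^0_1$-measurable, $\Gamma_q(W^0_{t_i})=\E[F(W^0_{t_{i+1}})-F(W^0_{t_i})\,|\,\cF^0_{t_i}]$. Consider
$$I_q:=\sum_{i=0}^{q-1}\sgn\big(\Gamma_q(W^0_{t_i})\big)\big(F(W^0_{t_{i+1}})-F(W^0_{t_i})\big),\qquad S_q:=\sum_{i=0}^{q-1}\big|\Gamma_q(W^0_{t_i})\big| .$$
The $I_q$ are integrals against $U_t(m_t)$ of simple $\F^0$-predictable processes bounded by $1$. If $U_t(m_t)$ were a semimartingale, they would be bounded in probability. By orthogonality of martingale differences, $\E[(I_q-S_q)^2|\cF^0_1]\le{\rm Lip}(F)^2$. It thus suffices to show that $(S_q)$ is not bounded in probability.

Let $\Lambda_q:=q\|\Gamma_q\|_{L^2(0,2\pi)}$. By Fatou's lemma, $\liminf_q\Lambda_q^2\ge c\sum_j\lambda_j^4f_j^2=\infty$, a.s. For trigonometric series whose frequencies satisfy $\lambda_{j+1}\ge4\lambda_j$, the $L^1$ and $L^2$ norms are equivalent with absolute constants \cite[Chapter V, Theorem 8.20]{Zygmund}. Given $\cF^0_1$, each $W^0_{t_i}$ is Gaussian with variance in $[1,2]$, so its density modulo $2\pi$ lies between two positive absolute constants. Together with Minkowski's inequality, this gives
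$$\E[S_q|\cF^0_1]\ge c\Lambda_q,\qquad\E[S_q^2|\cF^0_1]\le C\Lambda_q^2 .$$
By the Paley-Zygmund inequality, $\PP[S_q\ge c\Lambda_q]\ge c$ for all $q$. This proves (iii).
\end{proof}

\section{Regularity of the random field}\label{sec:reg}

We now consider a general field \eqref{field} on $\Omega^0$. The integrators may jump and the characteristics may be random.

\begin{assumption}\label{ass}
{\rm(i)} $A$ is a c\`adl\`ag $\F^0$-adapted process of finite variation, and $N$ is a locally square integrable $\F^0$-martingale.

\noindent{\rm(ii)} For each $m$, $U_0(m)$ is $\cF^0_0$-measurable, and $\phi(m),\psi(m)$ are $\F^0$-predictable.

\noindent{\rm(iii)} For some $\alpha\in[0,1]$ and some constant $L$, the maps $U_0,\phi_t,\psi_t$ have norm at most $L$ in $\cC^{2+\alpha}$, for all $(t,\omega^0)$.
\end{assumption}

A field indexed by time and by a set $K$ of measures is called \emph{regular on $K$} if, a.s., it defines a continuous map from $(K,\cW_1)$ to the c\`adl\`ag paths with the uniform norm $\|\cdot\|$. It is \emph{regular} if this holds on every moment ball. By separability, a regular version is unique up to a null set.

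A position and a direction are described together by a measure $\pi(dx,dy)$ on $\R^d\times\R^d$. We denote by $\pi^z$ the image of $\pi$ under $(x,y)\mapsto x+zy$, and we set
$$\pi^{[z]}:=(1-z)\pi^0+z\pi^1,\qquad S_w:=\R^d\times[-w,w]^d,$$
$$K(R,w):=\Big\{\pi\in\cP_2(S_w):\int|x|^2d\pi\le R\Big\}.$$
The displacements $\pi^z$ will account for drift and diffusion, and the mixtures $\pi^{[z]}$ for idiosyncratic jumps.

\begin{theorem}\label{thm:reg}
Under Assumption \ref{ass}, $U$ has a regular version. Let $R\ge1$, and let $r\in(0,\beta)$ and $r'\in(0,1+\frac1{d+1})$ be non-integers. There is a finite random variable $\Xi$ such that, a.s., for all $t\le T$ and $\pi\in K(R,R)$,
\begin{equation}\label{holder}
\big\|z\mapsto U_t(\pi^z)\big\|_{C^r([-1,1])}+\big\|z\mapsto U_t(\pi^{[z]})\big\|_{C^{r'}([0,1/2])}\le\Xi .
\end{equation}
For fixed $A,N,\alpha,L,R,r,r'$, the variables $\Xi$ are bounded in probability, uniformly in $(U_0,\phi,\psi)$.
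\end{theorem}

For $\alpha\in(0,1)$, the exponent $\beta$ cannot be increased: take $\pi=m^*\otimes\delta_{4\be}$ in Theorem \ref{thm:counter} (ii). Letting $\alpha\downarrow0$ in that theorem shows the same for $\alpha=0$.

The proof rests on a maximal inequality, established in Appendix \ref{sec:app}. We say that a map $\Phi$ of class $\cC^2$ on $\cP_2(\R^{2d})$ has \emph{size $(L_0,L_1,L_2)$ on $S_w$} if
$$|\Phi|\le L_0,\qquad|D\Phi|\le L_1,\qquad|D^2\Phi|\le L_2$$
whenever the measure argument is carried by $S_w$ and the space arguments lie in $S_w$. We also set $\Omega_v:=\{[N]_T+\langle N\rangle_T\le v\}$, so that $\PP[\Omega_v]\to1$ as $v\to\infty$.

\begin{lemma}\label{lem:chain}
Let $R\ge1$, $0\le w\le R$, and $L_0,L_1,L_2>0$. Let $\Phi_s(\pi)$ be predictable for each $\pi$, and of size $(L_0,L_1,L_2)$ on $S_w$ for all $(s,\omega^0)$. Set $M_t(\pi):=\int_0^t\Phi_s(\pi)\,dN_s$.

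\noindent{\rm(i)} $M$ has a version which is regular on $K(R,w)$. For all $\eps\in(0,1]$, with $n:=\eps^{-d}(1+w/\eps)^d$,
$$\E\Big[\one_{\Omega_v}\sup_{\pi\in K(R,w)}\|M(\pi)\|\Big]\le C\sqrt{\log(e/\eps)}\,\Big(L_0\sqrt n+L_1\eps+\frac{L_2\eps^2}{\sqrt n}\Big),$$
where $C$ depends only on $d$, $R$ and $v$.

\noindent{\rm(ii)} Let $(\Phi^i)$ be a sequence of such integrands with a common size, and suppose that $\Phi^i_s(\pi)\to0$ for all $(s,\omega^0,\pi)$. Then $\sup_{\pi\in K(R,w)}\|M^i(\pi)\|\to0$ in probability.
\end{lemma}

\begin{proof}[\bf Proof of Theorem \ref{thm:reg}]
We use a classical consequence of Marchaud's inequality \cite[Chapters 2 and 6]{DL}. Let $f$ be continuous on a compact interval, and let $\omega_k(f,h)$ be the supremum of the absolute values of its $k$-th differences with step at most $h$. Then, for non-integer $r\in(0,k)$,
\begin{equation}\label{marchaud}
\|f\|_{C^r}\le C\Big(\|f\|_\infty+\sup_{h>0}h^{-r}\omega_k(f,h)\Big).
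\end{equation}

\noindent\textbf{1.} Let $\|u\|_{2+\alpha}\le L$ and $\pi\in K(R,R)$. The map $z\mapsto u(\pi^z)$ is bounded in $C^{2,\alpha}$ by \eqref{chain}. The map $z\mapsto u(\pi^{[z]})$ is bounded in $C^2$, since its $k$-th derivative is at most $L\,\cW_1(\pi^0,\pi^1)^k$ for $k=1,2$. Hence $U_0+\int\phi\,dA$, defined pathwise, is regular and satisfies \eqref{holder} with the bound $C(1+|A|_{\rm TV})$. We may thus assume that $U=\int\psi\,dN$.

Apply Lemma \ref{lem:chain} with $w=0$, $\eps=1$ and $\Phi_s(\pi)=\psi_s(\pi^0)$. This provides the regular version, and bounds its supremum over each moment ball in $L^1(\Omega_v)$.

\medskip
\noindent\textbf{2.} We estimate the third differences along displacements. Let $(c_0,\dots,c_3):=(-1,3,-3,1)$, so that $\sum_jc_jp(j)=0$ for every polynomial $p$ of degree at most $2$. For $\|u\|_{2+\alpha}\le L$ and $h\in(0,1]$, we claim that
\begin{equation}\label{size}
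\Phi(\pi):=\sum_{j=0}^3c_j\,u(\pi^j)\quad\mbox{has size}\quad(Ch^{2+\alpha},Ch^{1+\alpha},Ch^\alpha)\quad\mbox{on }S_{Rh}.
\end{equation}
Indeed, $\delta_m\Phi(\pi,x,y)=\sum_jc_j\delta_mu(\pi^j,x+jy)$. For $k=0,1,2$, the blocks of $D^k\Phi$ are therefore the sums $\sum_jc_j\,j^if_k(j)$ with $0\le i\le k$, where
$$f_0(z):=u(\pi^z),\quad f_1(z):=Du(\pi^z,x+zy),\quad f_2(z):=D^2u(\pi^z,x+zy,\hat x+z\hat y).$$
On $S_{Rh}$, we have $|y|,|\hat y|\le Ch$ and $\cW_2(\pi^z,\pi^{z'})\le Ch|z-z'|$. By \eqref{chain}, the derivative of order $2-k$ of $f_k$ has oscillation at most $Ch^{2-k+\alpha}$ on $[0,3]$. So $f_k$ is within $Ch^{2-k+\alpha}$ of a polynomial of degree at most $2-k$, and this polynomial does not contribute to the sums. This proves \eqref{size}.

Let $R':=2R+2dR^2$ and $\Xi_3(h):=\sup_{\pi\in K(R',Rh)}\|\sum_jc_jU(\pi^j)\|$. The field inside the norm is regular on $K(R',Rh)$, so it is the version given by Lemma \ref{lem:chain}. We apply the lemma with
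$$\eps:=h^{2/(d+2)}=h^{1-\kappa}.$$
Since $\eps\ge h$, the quantity $\sqrt n$ is comparable to $\eps^{-d/2}=h^{-\kappa}$. All three terms in the bound are then of order $h^\beta$, and
\begin{equation}\label{third}
\E\big[\one_{\Omega_v}\Xi_3(h)\big]\le Ch^\beta\sqrt{\log(e/h)}.
\end{equation}
If $\pi\in K(R,R)$, $|z|\le1$ and $0<h'\le h$, the image of $\pi$ under $(x,y)\mapsto(x+zy,h'y)$ belongs to $K(R',Rh)$. Consequently, on $[-1,1]$,
$$\omega_3\big(z\mapsto U_t(\pi^z),h\big)\le\Xi_3(h)\qquad\mbox{for all }t\le T,\ \pi\in K(R,R).$$

\noindent\textbf{3.} We estimate the second differences along mixtures. For $h\le\frac12$, the map
$$\Phi(\pi):=u(\pi^{[2h]})-2u(\pi^{[h]})+u(\pi^{[0]})$$
has size $(Ch^2,Ch,C)$ on $S_R$. The first bound follows from Step 1, and the last one from the boundedness of $D^2u$. For the middle one, note that $D\Phi$ is made of second differences of the Lipschitz functions $z\mapsto(1-z)Du(\pi^{[z]},x)$ and $z\mapsto zDu(\pi^{[z]},x+y)$.

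Let $\Xi_2(h):=\sup_{\pi\in K(R',R)}\|U(\pi^{[2h]})-2U(\pi^{[h]})+U(\pi^{[0]})\|$. We apply Lemma \ref{lem:chain} with $\eps:=h^{1/(d+1)}$. Now $\sqrt n$ is comparable to $\eps^{-d}$, and
\begin{equation}\label{second}
\E\big[\one_{\Omega_v}\Xi_2(h)\big]\le Ch^{1+\frac1{d+1}}\sqrt{\log(e/h)}.
\end{equation}
Let $\pi\in K(R,R)$, $z\in[0,\frac12]$ and $0<h'\le h/2$. Let $\tilde\pi$ be the law of
$$\big(x+\one_{\{\vartheta\le z\}}\,y,\ \one_{\{z<\vartheta\le z+h'/h\}}\,y\big),$$
where $(x,y)$ has law $\pi$ and $\vartheta$ is an independent uniform variable on $[0,1]$. Then $\tilde\pi\in K(R',R)$ and $\tilde\pi^{[jh]}=\pi^{[z+jh']}$ for $j=0,1,2$. Hence $\omega_2(z\mapsto U_t(\pi^{[z]}),h/2)\le\Xi_2(h)$ on $[0,\frac12]$.

\medskip
\noindent\textbf{4.} By \eqref{marchaud}, the estimate \eqref{holder} holds with
$$\Xi:=C\Big(\sup_{\int|x|^2dm\le R'}\|U(m)\|+\sum_{k\ge1}\big(2^{kr}\,\Xi_3(2^{-k})+2^{kr'}\,\Xi_2(2^{-k})\big)\Big).$$
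By Step 1, \eqref{third} and \eqref{second}, $\E[\one_{\Omega_v}\Xi]$ is bounded by a constant depending only on $d,\alpha,L,R,r,r'$ and $v$. This proves both remaining assertions.
\end{proof}

\section{It\^o-Wentzell's formula}\label{sec:IW}

Let $W^0$ and $W$ be Brownian motions, of arbitrary finite dimensions, for $\F^0$ and $\F^1$ respectively. Let $P^0$ and $P$ be Poisson processes with unit rate for the same filtrations. In the spirit of \cite[Example 2.4]{TT}, we consider
\begin{equation}\label{X}
dX_t=b_t\,dt+\sigma_t\,dW_t+\sigma^0_t\,dW^0_t+\gamma_t\,dP_t+\gamma^0_t\,dP^0_t,\qquad X_0\in L^2(\cF^0_0\otimes\cF^1_0),
\end{equation}
with coefficients that are bounded and predictable for the product filtration. The flow $m$ is c\`adl\`ag for $\cW_2$, jumps only when $P^0$ does, and stays in a random moment ball.

For a function $u$ on $\cP_2(\R^d)$, we define the directional derivatives
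$$\cD^ku(\pi):=\frac{d^k}{dz^k}u(\pi^z)\Big|_{z=0},\quad k=1,2,\qquad\cJ u(\pi):=\frac d{dz}u(\pi^{[z]})\Big|_{z=0+},$$
when they exist. For $u\in\cC^2$, they reduce to the familiar expressions
\begin{align*}
\cD^1u(\pi)&=\int Du(\pi^0,x)\cdot y\,d\pi,\qquad\cJ u(\pi)=\int\big\{\delta_mu(\pi^0,\cdot)\big\}_x^{x+y}\,d\pi,\\
\cD^2u(\pi)&=\int y\cdot\pa_xDu(\pi^0,x)\,y\,d\pi+\iint y\cdot D^2u(\pi^0,x,\hat x)\,\hat y\;\pi(dx,dy)\,\pi(d\hat x,d\hat y).
\end{align*}
Denote by $\pi_t[\xi]$ the conditional law of $(X_{t-},\xi_t)$ given $\cF^0$. Let $\sigma^{0,i}$ be the columns of $\sigma^0$, and let $\varsigma$ be an auxiliary vector of independent symmetric signs, independent of everything else. We set
\begin{align*}
\LL_tu&:=\cD^1u(\pi_t[b])+\frac12\cD^2u(\pi_t[\sigma\varsigma])+\frac12\sum_i\cD^2u(\pi_t[\sigma^{0,i}])+\cJ u(\pi_t[\gamma]),\\
\BB_tu&:=\big(\cD^1u(\pi_t[\sigma^{0,i}])\big)_i .
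\end{align*}
The signs $\varsigma$ make the double integral vanish in $\cD^2u(\pi_t[\sigma\varsigma])$, so that $\LL$ acts on $\cC^2$ as the usual generator, apart from the common jumps.

The next lemma is the known It\^o formula in these notations, see \cite[Chapter 4]{CD}, \cite{GZ} and \cite[Theorem 2.2]{TT}. As our growth conditions are slightly different, we recall a proof in Appendix \ref{sec:app}.

\begin{lemma}\label{lem:ito}
For every deterministic $u\in\cC^{2+\alpha}$ with $\alpha\in(0,1]$, we have, a.s.,
$$\{u\}_{m_0}^{m_t}=\int_0^t\LL_su\,ds+\int_0^t\BB_su\cdot dW^0_s+\sum_{0<s\le t}\{u\}_{m_{s-}}^{m_s},\qquad t\le T.$$
\end{lemma}

\begin{theorem}\label{thm:IW}
Let Assumption \ref{ass} hold with $\alpha>d/(d+2)$. Let $U$ be the regular version of \eqref{field}, and let $X$ be as in \eqref{X}. Then, a.s., $\cD^1$, $\cD^2$ and $\cJ$ are well defined on $U_t$ and $U_{t-}$, for all $t$ and all $\pi\in\bigcup_RK(R,R)$, and
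\begin{align*}
U_t(m_t)=U_0(m_0)&+\int_0^t\phi_s(m_{s-})\,dA_s+\int_0^t\psi_s(m_{s-})\,dN_s+\int_0^t\BB_s\psi_s\cdot d[N,W^0]_s\\
&+\int_0^t\LL_sU_{s-}\,ds+\int_0^t\BB_sU_{s-}\cdot dW^0_s+\sum_{0<s\le t}\{U_s\}_{m_{s-}}^{m_s},\qquad t\le T.
\end{align*}
\end{theorem}

\begin{proof}
Since $\beta>2$, we may take $r>2$ and $r'>1$ in Theorem \ref{thm:reg}. The bound \eqref{holder} passes to left limits in time. This proves the first assertion. For the formula, we approximate the characteristics by simple ones, as is also done in \cite{LZ}. Theorem \ref{thm:reg} is what allows us to pass to the limit in the derivatives of the field.

\medskip
\noindent\textbf{1.} Suppose that $U_0,\phi,\psi$ take finitely many values in $\cC^{2+\alpha}$. Then $U$ is a finite sum of fields $Z_tu(m)$, where $u$ is deterministic and $Z=Z_0+\int\one_E\,dA+\int\one_{E'}\,dN$ for predictable sets $E,E'$. By Lemma \ref{lem:ito},
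$$[Z,u(m)]_t=\int_0^t\one_{E'}\,\BB_su\cdot d[N,W^0]_s+\sum_{0<s\le t}\Delta Z_s\,\{u\}_{m_{s-}}^{m_s}.$$
The formula then follows by integration by parts.

\medskip
\noindent\textbf{2.} Let $(\mu_k)$ be dense in $\cP_2(\R^d)$. The ball of radius $L$ of $\cC^{2+\alpha}$ is totally bounded for the distance $\sum_k2^{-k}|u(\mu_k)-u'(\mu_k)|$. Its elements are uniformly $\cW_1$-Lipschitz, so convergence for this distance implies uniform convergence on moment balls. Replace $U_0,\phi_s,\psi_s$ by the first nearest point in a finite $1/i$-net of this ball. We obtain finitely valued characteristics $U^i_0,\phi^i,\psi^i$. They satisfy Assumption \ref{ass} with the same $L$, and they converge to $U_0,\phi,\psi$ uniformly on moment balls, for all $(s,\omega^0)$.

By dominated convergence and Lemma \ref{lem:chain} (ii) with $w=0$, the corresponding fields $U^i$ converge to $U$ in probability, uniformly in time and on moment balls. By Theorem \ref{thm:reg}, the norms in \eqref{holder} of $U^i-U$ are bounded in probability. The interpolation inequality $\|f\|_{C^k}\le C\|f\|_\infty^{1-k/r}\|f\|_{C^r}^{k/r}$, valid for $k<r$, now gives, for every $R$,
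\begin{equation}\label{conv}
\sup_{t\le T}\ \sup_{\pi\in K(R,R)}\big|\mathcal A(U^i_{t-}-U_{t-})(\pi)\big|\longrightarrow0\quad\mbox{in probability},\qquad\mathcal A\in\{\cD^1,\cD^2,\cJ\}.
\end{equation}

\noindent\textbf{3.} All the measures $\pi_s[\cdot]$ in the definition of $\LL_s$ and $\BB_s$ lie in $K(R,R)$, for a finite random $R$ which does not depend on $s$. By \eqref{conv}, $\LL_sU^i_{s-}\to\LL_sU_{s-}$ and $\BB_sU^i_{s-}\to\BB_sU_{s-}$ in probability, uniformly in $s$. The limits are therefore predictable with bounded paths, and the integrals against $ds$ and $dW^0$ converge in probability.

The integrands $\phi^i_s(m_{s-})$ and $\psi^i_s(m_{s-})$ converge pointwise and boundedly. So does $\BB_s\psi^i_s$, by interpolation between $C^0$ and $C^2$. The integrals against $A$, $N$ and $[N,W^0]$ thus converge by dominated convergence. Finally, $U^i_t(m_t)$ and the sum over the finitely many jumps of $m$ converge, by uniform convergence on moment balls. We may therefore let $i\to\infty$ in the formula of Step 1.
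\end{proof}

\begin{corollary}
Let $d\ge1$ and $\alpha\in[0,1]$. The process $U_t(m_t)$ is a semimartingale for every regular field satisfying Assumption \ref{ass} with exponent $\alpha$ and every process \eqref{X}, on every stochastic basis as above, if and only if $\alpha>d/(d+2)$.
\end{corollary}

\begin{proof}
Sufficiency is Theorem \ref{thm:IW}. For necessity, apply Theorem \ref{thm:counter} with exponent $\kappa$, and note that $\cC^{2+\kappa}$ embeds in $\cC^{2+\alpha}$ for $\alpha\le\kappa$.
\end{proof}

\begin{remark}
The critical smoothness is $\frac73$, $\frac52$ and $\frac{13}5$ in dimensions $1$, $2$ and $3$. Lipschitz second derivatives suffice in every dimension, and no smaller H\"older exponent does.
\end{remark}

\begin{remark}
Theorem \ref{thm:IW} constructs the directional derivatives which the formula uses. We do not claim that the kernels $\pa_xDU_t(m,x)$ and $D^2U_t(m,x,\hat x)$ exist at every point as soon as $\alpha>\kappa$. In other words, we dispense with \cite[(3.1)]{TT} rather than prove it. We also do not treat state processes with unbounded coefficients or infinitely many jumps.
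\end{remark}

\appendix
\section{Technical results}\label{sec:app}

\subsection{Proof of Lemma \ref{lem:chain}}

Write $K:=K(R,w)$. Note that $n\ge1$ and $\log n\le C\log(e/\eps)$.

\medskip
\noindent\textbf{1.} We construct a deterministic finite set $\cT_\eps\subset\cP_2(S_w)$ and, for each $\pi\in K$, a random element $\hat\pi$ of $\cT_\eps$ on an auxiliary probability space, such that
\begin{equation}\label{sampling}
\log|\cT_\eps|\le Cn\log\frac e\eps,\qquad\big\|\Phi(\hat\pi)-\Phi(\pi)\big\|_{L^2}\le C\Big(\frac{L_1\eps}{\sqrt n}+\frac{L_2\eps^2}n\Big)
\end{equation}
for every deterministic $\Phi$ of size $(L_0,L_1,L_2)$ on $S_w$. The law of $\hat\pi$ will not depend on $\Phi$.

As $S_w$ is convex, $\Phi$ is $L_1$-Lipschitz for $\cW_1$ on $\cP_2(S_w)$, and
\begin{equation}\label{taylor}
\Big|\{\Phi\}_\mu^{\mu'}-\int\delta_m\Phi(\mu,\cdot)\,d(\mu'-\mu)\Big|\le L_2\,\cW_1(\mu,\mu')^2,\qquad\mu,\mu'\in\cP_2(S_w).
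\end{equation}
Indeed, the remainder is an average of integrals of $\delta^2_{mm}\Phi$ against $(\mu'-\mu)^{\otimes2}$, with total weight $\frac12$. One bounds these integrals by using an optimal coupling in each of the two variables.

Let $\Lambda=2^{\ell_*}$ be the smallest power of $2$ with $\Lambda\ge n/\eps$. Given $\pi\in K$, move every point $(x,y)$ with $|x|_\infty>\Lambda$ to $(0,y)$. This gives $\pi'\in K$ with $\cW_1(\pi,\pi')\le R/\Lambda\le R\eps/n$. Consider the shells
$$B_0:=S_w\cap\{|x|_\infty\le1\},\qquad B_\ell:=S_w\cap\{2^{\ell-1}<|x|_\infty\le2^\ell\},\quad1\le\ell\le\ell_*.$$
The moment bound gives $\sum_\ell4^\ell\pi'(B_\ell)\le C$. Cut $B_\ell$ into cells by a grid of mesh $4^\ell\eps$ in $x$ and $\eps$ in $y$. Since $\ell_*\le C\log(e/\eps)$, the total number of cells is at most
$$C\sum_{\ell\le\ell_*}(1+2^{-\ell}/\eps)^d(1+w/\eps)^d\le Cn.$$
If a cell of $B_\ell$ has mass $p>0$, write the restriction of $\pi'$ to this cell as the sum of $\lceil4^\ell np\rceil$ equal measures. We obtain a decomposition $\pi'=\sum_{i=1}^Ip_i\nu_i$ with $I\le Cn$. If the probability measure $\nu_i$ comes from $B_\ell$, then $p_i\le4^{-\ell}/n$, and its support has diameter $d_i\le C4^\ell\eps$. Therefore
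$$V:=\sum_ip_i^2d_i^2\le\frac{C\eps^2}n\sum_\ell4^\ell\pi'(B_\ell)\le\frac{C\eps^2}n .$$

Draw independent points $Y_i$ with laws $\nu_i$, and set $\mu_i:=\sum_{j\le i}p_j\delta_{Y_j}+\sum_{j>i}p_j\nu_j$. Then $\mu_0=\pi'$ and $\cW_1(\mu_{i-1},\mu_i)\le p_id_i$. By \eqref{taylor}, $\{\Phi\}_{\mu_{i-1}}^{\mu_i}$ differs by at most $L_2p_i^2d_i^2$ from
$$p_i\int\delta_m\Phi(\mu_{i-1},\cdot)\,d(\delta_{Y_i}-\nu_i).$$
These terms are martingale differences bounded by $L_1p_id_i$. Hence
$$\|\Phi(\mu_I)-\Phi(\pi')\|_{L^2}\le L_1\sqrt V+L_2V.$$

Finally, round the coordinates of the $Y_i$ towards $0$ to multiples of $\eps/n$. Round the weights $p_i$ down to multiples of $\eps/(\Lambda n^2)$, and put the remaining mass at the origin. The resulting measure $\hat\pi\in\cP_2(S_w)$ satisfies $\cW_1(\mu_I,\hat\pi)\le C\eps/n$. As $\pi$ ranges over $K$, the set $\cT_\eps$ of all possible outcomes has at most $(Cn/\eps)^{Cn}$ elements. This proves \eqref{sampling}.

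\medskip
\noindent\textbf{2.} We use the exponential inequality of Barlow, Jacka and Yor \cite[Proposition 4.2.1]{BJY}, see also \cite{DvZ}. For a locally square integrable martingale $Z$ with $Z_0=0$, and $x,\eta>0$,
$$\PP\big[\|Z\|\ge x,\ [Z]_T+\langle Z\rangle_T\le\eta^2\big]\le2e^{-x^2/(2\eta^2)}.$$
For $q$ such martingales, a union bound gives
\begin{equation}\label{max}
\E\Big[\max_{i\le q}\|Z^i\|\,\one_{\{[Z^i]_T+\langle Z^i\rangle_T\le\eta^2\}}\Big]\le C\eta\sqrt{\log(2q)}.
\end{equation}

\noindent\textbf{3.} We chain with respect to the random pseudo-distance defined by
$$\varrho(\pi,\pi')^2:=\int_0^T|\Phi_s(\pi)-\Phi_s(\pi')|^2\,d\big([N]+\langle N\rangle\big)_s .$$
For $k\ge0$, let $\eps_k:=2^{-k}\eps$, let $n_k$ be the corresponding value of $n$, and let $\cT_k:=\cT_{\eps_k}$. With the constant of \eqref{sampling}, set
$$\eta_k:=C\sqrt v\,\Big(\frac{L_1\eps_k}{\sqrt{n_k}}+\frac{L_2\eps_k^2}{n_k}\Big).$$
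This sequence is decreasing. Fix $\omega^0\in\Omega_v$ and $\pi\in K$. By \eqref{sampling} at scale $\eps_k$ and Fubini's theorem, the mean of $\varrho(\pi,\hat\pi)^2$ over the auxiliary space is at most $\eta_k^2$. Hence there is $p_k(\pi)\in\cT_k$ with $\varrho(\pi,p_k(\pi))\le\eta_k$.

The point $p_k(\pi)$ depends on the whole path $\omega^0$, but the set $\cT_k$ does not. We therefore take a maximum over all admissible pairs, with $\max\emptyset:=0$:
$$\zeta_k:=\max\big\{\|M(p)-M(p')\|:\ p\in\cT_k,\ p'\in\cT_{k+1},\ \varrho(p,p')\le3\eta_k\big\}.$$
By \eqref{max} and $n_{k+1}\le4^dn_k$, we have $\E\zeta_k\le C\eta_k\sqrt{n_k\log(e/\eps_k)}$. Summing over $k$ gives
\begin{equation}\label{sumzeta}
\E\sum_{k\ge0}\zeta_k\le C\sqrt{\log(e/\eps)}\,\Big(L_1\eps+\frac{L_2\eps^2}{\sqrt n}\Big).
\end{equation}

Let $K'$ be a countable $\cW_1$-dense subset of $K$. For fixed $\pi\in K'$, the variables
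$$\max\{\|M(p)-M(\pi)\|:p\in\cT_k,\ \varrho(p,\pi)\le\eta_k\}$$
satisfy the same bound in expectation as $\zeta_k$, so they tend to $0$ a.s. Consequently, a.s.\ on $\Omega_v$,
\begin{equation}\label{chained}
\|M(\pi)-M(p_k(\pi))\|\le\sum_{j\ge k}\zeta_j\qquad\mbox{for all }\pi\in K',\ k\ge0.
\end{equation}
If $\pi,\pi'\in K'$ and $L_1\sqrt v\,\cW_1(\pi,\pi')\le\eta_k$, then $\varrho(p_k(\pi),p_{k+1}(\pi'))\le3\eta_k$, and so $\|M(\pi)-M(\pi')\|\le2\sum_{j\ge k}\zeta_j$. As $v$ is arbitrary, $M$ is a.s.\ uniformly continuous on $K'$. Its continuous extension to $K$ is a version of $M$, by the dominated convergence theorem for stochastic integrals.

\medskip
\noindent\textbf{4.} By \eqref{chained}, a.s.\ on $\Omega_v$,
$$\sup_{\pi\in K}\|M(\pi)\|\le\max_{p\in\cT_\eps}\|M(p)\|+\sum_{k\ge0}\zeta_k .$$
By \eqref{max} with $\eta=L_0\sqrt v$, the expectation on $\Omega_v$ of the first term on the right is at most $CL_0\sqrt{n\log(e/\eps)}$. With \eqref{sumzeta}, this proves (i).

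For (ii), apply the last display to $M^i$. For fixed $\eps$, the maximum over the finite set $\cT_\eps$ tends to $0$ in probability, by dominated convergence. The bound \eqref{sumzeta} is uniform in $i$ and tends to $0$ with $\eps$. We conclude by letting $i\to\infty$, then $\eps\to0$, and then $v\to\infty$. \qed

\subsection{Proof of Lemma \ref{lem:ito}}

We follow the usual particle approximation. On $\Omega^0\times(\Omega^1)^{\mathbb N}$, let $X^i$ be conditionally independent copies of $X$, with noises $W^i,P^i$. Let $m^n_t:=\frac1n\sum_{i\le n}\delta_{X^i_t}$. By \eqref{chain}, the function $u^n(x_1,\dots,x_n):=u(\mu)$, where $\mu:=\frac1n\sum_i\delta_{x_i}$, is of class $C^2$, with
$$\pa_iu^n=\frac1nDu(\mu,x_i),\qquad\pa^2_{ij}u^n=\frac{\one_{\{i=j\}}}n\,\pa_xDu(\mu,x_i)+\frac1{n^2}D^2u(\mu,x_i,x_j).$$
Apply the finite dimensional It\^o formula to $u(m^n_t)$. The processes $P^0,P^1,P^2,\dots$ have no simultaneous jumps. By the Taylor estimate \eqref{taylor} for $u$, a jump of $P^i$, $i\ge1$, at time $s$ changes $u(m^n)$ by
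$$\frac1n\big\{\delta_mu(m^n_{s-},\cdot)\big\}_{X^i_{s-}}^{X^i_{s-}+\gamma^i_s}+O(n^{-2}).$$
For $i\ge1$, the integrals against $W^i$ and $P^i_t-t$ are orthogonal martingales with integrands of order $1/n$. Their sum thus tends to $0$ in $L^2$.

By the conditional law of large numbers, the empirical measure of the states and the coefficients converges a.s.\ in $\cW_2$ to their conditional law, at each fixed time. The same holds for the states just before and at each jump time of $P^0$. Hence the integrands against $ds$ and $dW^0_s$ converge boundedly to $\LL_su$ and $\BB_su$, and the finitely many common jumps converge to $\{u\}_{m_{s-}}^{m_s}$. This proves the formula for fixed $t$, and then for all $t$ by right continuity. \qed

\end{document}
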